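# One Inversion Suffices: Natural Gradient Descent with a Shared Inverse in the Feature-Learning Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient descent becomes much cheaper if its matrix inverse is computed once and reused. Existing justifications of this shortcut require a nearly constant Gram matrix, which excludes feature learning. We prove that a single inversion suffices even when the Gram matrix changes by order one. We train both layers of a mean-field ReLU network, using the damped inverse of the initial empirical Gram matrix and a constant step size. In any fixed dimension, the test error falls to $\epsilon$ in $O(\log(1/\epsilon))$ iterations, with $\tilde O(\epsilon^{-3})$ neurons and noiseless samples. The result covers every smooth even target on the sphere, up to an additive constant, and does not require a small initial loss. The reason is that the shared inverse turns the loss into a screened Coulomb energy, under which the neuron density obeys a maximum principle. We also treat label noise and random output signs. In contrast, bounded reweighting of per-sample loss gradients needs polynomially many iterations.

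## I. Introduction

Natural gradient descent (NGD) [2] corrects the ill-conditioning that slows first-order training, at the price of a matrix inversion in every iteration. By the Sherman–Morrison–Woodbury (SMW) formula, its step is a weighted sum of per-sample gradients, with weights obtained from a Gram matrix [1], [3]. Ou, Zhu, Huang and Liu [1] use this form in fast natural gradient descent (FNGD), which inverts only during the first epoch. Their convergence theorem assumes that the Gram matrix never changes.

This leaves the main question open: *can second-order information computed once remain valid while the network learns features?* The least eigenvalue of the Gram matrix tends to zero as the sample grows. An argument that compares the change of the matrix with this eigenvalue therefore tolerates only a vanishing change.

We answer the question affirmatively for two-layer ReLU networks. The object to share is the inverse Gram matrix, applied to the current residual. Under this rule, the training dynamics keep the stored inverse valid. Table I compares the resulting guarantee with earlier ones.

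**Table I. Convergence guarantees.**

| Work | Inversions | Regime | Guarantee |
|---|---|---|---|
| Zhang et al. [4] | every step | nearly constant Jacobian | linear, training loss |
| Geifman et al. [5] | one | nearly constant kernel | linear, training loss |
| Ou et al. [1] | first epoch | constant Gram matrix | linear, training loss |
| Arbel et al. [6] | continuous time | mean field, small initial residual | exponential, training loss |
| Chizat et al. [7] | none | infinite width and data, small initial loss | polynomial, population loss |
| **Theorem 1** | **one** | **mean field, finite width and data, arbitrary initial loss** | **linear, test error** |

Our contributions are the following.

- We identify the loss preconditioned by the initial tangent kernel with a screened Coulomb energy. This gives a maximum principle for the Gram matrix.
- We prove linear convergence of the finite algorithm, down to the damping level. The step size and rate do not depend on the width, sample size, damping or least Gram eigenvalue.
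- We show that the Gram matrix moves to that of the teacher, up to an error of the order of the step size.
- We prove a polynomial lower bound for bounded reweighting of loss gradients. This separates sharing the inverse from sharing the coefficients.

## II. Related Work

Fast convergence of second-order methods near a linearized network is established in [4], [8], [9]. The update studied here, with a fixed matrix acting on the residual, is due to Geifman et al. [5], who analyze it in the kernel regime. Arbel et al. [6] study the mean-field Gauss–Newton flow when the initial residual is below a threshold set by the least Gram eigenvalue.

The reduction of homogeneous networks to measures on the sphere comes from mean-field theory [10]. Chizat, Colombo, Colombo and Fernández-Real [7] prove local polynomial convergence of ordinary gradient flow for ReLU teachers with even, positive, regular densities. Our main case uses teachers of this type.

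Boufadène and Vialard [11], and then [7], prove global exponential convergence of Coulomb flows by a maximum principle. Our infinite-width analysis adapts this idea, and the progression from weak to strong convergence in [7, Theorem 1.2], to a screened flow in discrete time. An electrostatic view of networks with specially designed activations appears in [12].

Our finite-width comparison separates a positive semidefinite term from a summable one, as in Glasgow and Bruna [13]. We additionally control the discontinuous ReLU derivative and a preconditioner of diverging norm, at a step size that does not vanish.

## III. Preliminaries

### A. Notation

Let $d\ge2$, and let $\mathbb S\subset\mathbb R^d$ be the unit sphere with uniform probability $\tau$. Inputs have law $P=p\tau$ and initial hidden weights have law $\pi=q\tau$. The densities $p,q$ are smooth, positive and even. Gradients of functions on $\mathbb S$ are tangential, and $\|\cdot\|_r$ is the norm of the Sobolev space $H^r(\mathbb S)$.

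With $\sigma(t)=\max(t,0)$, define
$$\mathcal N[u](x)=\int\sigma(\theta\cdot x)u(\theta)\,d\pi(\theta),\qquad \operatorname{div}_\pi v=q^{-1}\operatorname{div}(qv),\qquad \Lambda=2-\operatorname{div}_\pi\nabla .$$
On spherical harmonics of even degree $\ell$, the kernel $\sigma(\theta\cdot x)$ has eigenvalue $\hat\sigma_\ell$ with $|\hat\sigma_\ell|\asymp(1+\ell)^{-(d+2)/2}$ [14, Appendix D]. Hence $\mathcal N$ is an isomorphism between the even parts of $H^r$ and $H^{r+(d+2)/2}$.

### B. Network Model

A neuron is $z=(a,w)\in\mathbb R\times\mathbb R^d$. For $W=(z_1,\dots,z_n)$, put
$$\psi(z,x)=a\sigma(w\cdot x),\qquad \nabla\psi(z,x)=\big(\sigma(w\cdot x),\,a1_{w\cdot x>0}\,x\big),\qquad f(x;W)=\frac1n\sum_j\psi(z_j,x).$$
The outputs on $M$ training inputs form the vector $F(W)$. We use the normalized norms $\|W\|^2=n^{-1}\sum_j|z_j|^2$ and $\|v\|^2=M^{-1}\sum_iv_i^2$. The Jacobian, its adjoint and the Gram matrix are
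$$(J\Delta)_i=\frac1n\sum_j\nabla\psi(z_j,x_i)\cdot\Delta_j,\qquad (J^*v)_j=\frac1M\sum_iv_i\nabla\psi(z_j,x_i),\qquad G=JJ^* .$$
For an infinite network with $|a|=|w|$, let $\rho\pi$ be the distribution of directions weighted by $|a||w|$. Its Gram matrix $\mathsf K[\rho]$ satisfies
$$\langle v,\mathsf K[\rho]v\rangle=\int(2\chi_v^2+|\nabla\chi_v|^2)\rho\,d\pi,\qquad \chi_v(\theta)=\frac1M\sum_iv_i\sigma(\theta\cdot x_i).\tag{1}$$

### C. Natural Gradient Method

For the squared loss, the Fisher matrix is $J^*J$. By SMW, the NGD direction with damping $\lambda$ is
$$(J^*J+\lambda I)^{-1}J^*(F-y)=J^*(G+\lambda I)^{-1}(F-y).$$

## IV. Shared-Inverse Method

### A. Inverse-Sharing

We freeze the inverse in the last expression and keep the other two factors current.

> **Algorithm 1: NGD with a shared inverse**
>
> 1. Compute $B=(G(W_0)+\lambda I)^{-1}$.
> 2. For $k=0,\dots,K-1$, set $W_{k+1}=W_k-\eta\,J(W_k)^*B\,(F(W_k)-y)$.

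An iteration consists of a forward pass, a multiplication by $B$, and a backward pass. For $M\le nd$, its cost has the same order as a gradient step.

### B. Screened Coulomb Structure

At infinite width and sample size, the initial kernel can be inverted explicitly.

**Lemma 1.** *Let $e\in H^d$ be even. Put $\phi=\Lambda^{-1}e$ and $c=(q/p)\mathcal N^{-1}\phi$. For $w\neq0$ and $\theta=w/|w|$,*
$$V(z):=\int c(x)\nabla\psi(z,x)\,dP(x)=\big(|w|\phi(\theta),\ a(\phi(\theta)\theta+\nabla\phi(\theta))\big).\tag{2}$$
*If $|a|=1$ and $w\sim\pi$, then*
$$\mathbb E[\nabla\psi(z,x)\cdot V(z)]=\mathcal N[e](x).\tag{3}$$

*Proof.* By definition, $\int c(x)\psi(z,x)dP=a|w|\phi(\theta)$. Differentiation gives (2). Write $\sigma_x(\theta)=\sigma(\theta\cdot x)$. Since $1_{\theta\cdot x>0}x=\sigma_x\theta+\nabla\sigma_x$ almost everywhere, the left side of (3) equals
$$\int(2\sigma_x\phi+\nabla\sigma_x\cdot\nabla\phi)\,d\pi=\int\sigma_x\Lambda\phi\,d\pi.\qquad\square$$

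The following continuous-time calculation explains the main theorem. Suppose that $f^*=\mathcal N[g]$ with $g>0$, and that $a=|w|=1$ initially. The flow $\dot z=-V(z)$ preserves $a=|w|$, and its density solves
$$\partial_t\rho=\operatorname{div}_\pi(\rho\nabla\phi)-2\rho\phi,\qquad \Lambda\phi=\rho-g .$$
The growth term $2\rho\phi$ exactly matches the screening term in $\Lambda$. Therefore
$$\partial_t\rho-\nabla\phi\cdot\nabla\rho=\rho(g-\rho).$$
This is a logistic equation along characteristics. By (1), every classical solution satisfies, on every dataset,
$$\min(1,\min g)\,\mathsf K[1]\preceq\mathsf K[\rho_t]\preceq\max(1,\max g)\,\mathsf K[1].$$
These bounds replace the assumption of a constant Gram matrix. The proof of Theorem 1 works directly in discrete time.

### C. Setting of Damping

Damping causes a bias of order $\lambda$ and amplifies sampling errors by $\lambda^{-1/2}$. We therefore take $\lambda$ proportional to the desired accuracy, and $n,M$ of order $\lambda^{-3}$ up to logarithms.

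## V. Convergence

**Assumption 1.** The training pairs are i.i.d., with $x_i\sim P$ and $y_i=f^*(x_i)+\varepsilon_i$. The noise satisfies $\mathbb E[\varepsilon_i\mid x_i]=0$ and $|\varepsilon_i|\le\varsigma$. The target is $f^*=\mathcal N[g]$, with $g\in C^{d+2}$ even.

**Assumption 2.** The initial neurons are i.i.d. and independent of the data, with $w_j\sim\pi$. One of the following holds.

- **(P) Positive initialization.** We have $a_j=1$, $g\ge\gamma>0$ and $\|g\|_{C^{d+2}}\le\Gamma$, for arbitrary $\gamma,\Gamma$. Fix any $\mu\in(0,\gamma)$.
- **(S) Random signs.** The $a_j$ are uniform signs independent of the $w_j$, and $\|g\|_{C^{d+2}}\le\epsilon_0$. Here $\epsilon_0>0$ is a sufficiently small constant depending only on $d,q$. Set $\mu=1/2$.

Unless indicated otherwise, constants depend only on $d,p,q$ and, in case (P), on $\gamma,\Gamma,\mu$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\eta_0,C>0$ with the following property. Fix $\eta\in(0,\eta_0]$ and $\delta\in(0,1)$. Let $\lambda>0$ be sufficiently small, depending also on $\eta,\delta$, and put $L=\log(1/\lambda)$. Suppose that*
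$$n\ge L^2\lambda^{-3},\qquad M\ge L^2(\lambda^{-3}+\varsigma^2\lambda^{-4}).$$
*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $0\le k\le K=\lceil L/(\mu\eta)\rceil$,*
$$\sup_{x\in\mathbb S}|f(x;W_k)-f^*(x)|\le C\big(e^{-\mu\eta k}+\lambda/\delta\big).\tag{4}$$
*In case (P), on the same event,*
$$\|G(W_k)-\mathsf K[g]\|\le C\big(e^{-\mu\eta k}+\eta+\lambda^{3/5}\big).\tag{5}$$

The proof is in Appendix A. Taking $\lambda$ proportional to $\delta\epsilon$ gives accuracy $\epsilon$ after $O(\log(1/\epsilon))$ iterations. By (5), the Gram matrix travels from approximately $\mathsf K[1]$ to approximately $\mathsf K[g]$, however far apart these are.

*Scope.* For every smooth even $h$, the function $h+b$ satisfies (P) once the constant $b$ is large enough, because $\mathcal N^{-1}1$ is positive. Initializing with $|a_j|=|w_j|=\sqrt\alpha$ and damping $\alpha\lambda$ is equivalent to dividing the labels by $\alpha$. Thus (P) covers every initialization scale. Case (S) covers every smooth even target without an offset, above a scale that is independent of $\epsilon,n,M$.

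*Total cost.* The large inversion can be avoided by randomized preconditioning, in the spirit of [15]. Suppose $M$ is polynomial in $1/\lambda$, and let $G'$ be the Gram matrix of $O(\lambda^{-1}\log(M/\delta))$ initial neurons. After conjugation by $(\mathsf K[1]+\lambda I)^{-1/2}$, each neuron's damped Gram matrix has conditional mean $I$ and norm at most $3/\lambda$. The matrix Chernoff bound [16] then puts $G'+\lambda I$ within a factor three of $G(W_0)+\lambda I$, with probability $1-\delta$.

Its SMW inversion costs at most $O(Mn)$. Preconditioned Richardson iteration applies $B$ to accuracy $\lambda^2$ in $O(L)$ passes. This error adds only $C\lambda^2$ to the forcing term in (19) below. The whole run therefore costs $O(\log^2(1/\epsilon))$ gradient evaluations, including setup.

We next consider methods that reweight per-sample loss gradients separately in each layer $l\in\{a,w\}$:
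$$W^{(l)}_{k+1}=W^{(l)}_k-J_l(W_k)^*\operatorname{diag}(v_{k,l})\,(F(W_k)-y).\tag{6}$$
This form includes gradient descent and full-batch coefficient-sharing. The step size is absorbed into $v_{k,l}$.

**Theorem 2.** *Let $p=q=1$, $\varsigma=0$ and $a_j=1$ initially. For every sufficiently small $\epsilon$, there is an even $g$ with $\|g-1\|_{C^{d+2}}\le1/2$ such that the following holds with probability at least $0.9$ whenever $n,M\ge\epsilon^{-3}$.*

*The initial residual has norm at most $5\epsilon$. Any sequence (6) that keeps $\|v_{k,l}\|\le A$ and $\|F(W_k)-y\|\le A\epsilon$ needs at least*
$$c_d\,A^{-2}\epsilon^{-d/(4d+4)}$$
*iterations to reach $L^2(\tau)$ test error $\epsilon$. The coefficients may be chosen adaptively.*

The proof is in Appendix B. The constants in Theorem 1 are uniform over these targets. With $A$ bounded, reweighting thus needs $\Omega(\epsilon^{-1/6})$ iterations where the shared inverse needs $O(\log(1/\epsilon))$.

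## VI. Conclusion

For two-layer ReLU networks, one inverse Gram matrix retains a linear convergence rate through an order-one change of the features. Our result concerns fixed dimension, even targets and the joint Gram matrix of both layers. Its constants may be large in high dimension. Deeper networks, block-diagonal inverses and random signs at small initialization remain open.

## Appendix A: Proof of Theorem 1

We compare Algorithm 1 with an undamped infinite-width iteration at the same step size. Put $t_k=\eta k$, and let $\bar z_0$ have the initialization law. Given $\bar z_k=(\bar a_k,\bar w_k)$, set $\Theta_k=\bar w_k/|\bar w_k|$ and define $e_k$ by
$$\mathbb E\big[\bar a_k|\bar w_k|\chi(\Theta_k)\big]=\int\chi\,(g+e_k)\,d\pi\qquad\text{for all continuous }\chi .$$
Thus $\mathbb E\psi(\bar z_k,\cdot)-f^*=\mathcal N[e_k]$. Obtain $\phi_k,c_k,V_k$ from Lemma 1, and set $\bar z_{k+1}=\bar z_k-\eta V_k(\bar z_k)$.

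**Lemma 2.** *For $\eta\le\eta_0$, this iteration is defined for all $k$. Moreover, $e_k$ is even,*
$$\|e_k\|_d\le Ce^{-\mu t_k},\qquad C^{-1}\le|\bar a_k|,|\bar w_k|\le C,$$
*and $\Theta_k$ has density at most $C$ with respect to $\pi$. In case (P), $\big|\bar a_k/|\bar w_k|-1\big|\le C\eta$.*

Sections A.1–A.4 prove this lemma. Section A.5 deduces the theorem.

### A.1. Analytic Tools

Set $s=d+1$. Then $H^{s-1}\subset C^1$ and $H^s\subset C^2$, and both are algebras. Let $\Omega_i$ enumerate the rotation fields $\theta_a\partial_b-\theta_b\partial_a$, $a<b$. They form a Parseval frame of each tangent space. For integer $r$, we take $\|u\|_r^2=\sum_{|I|\le r}\|\Omega^Iu\|_{L^2(\tau)}^2$.

We use the standard Moser inequalities [17, Chapter 13]. If $\sum_i|I_i|\le r$, then
$$\Big\|\prod_i\Omega^{I_i}u_i\Big\|_{L^2}\le C\sum_i\|u_i\|_r\prod_{j\ne i}\|u_j\|_\infty.\tag{7}$$
If a smooth $\Phi(\theta,v)$ vanishes to order $j\in\{1,2\}$ at $v=0$, then $\|\Phi(\cdot,v)\|_r\le C\|v\|_\infty^{j-1}\|v\|_r$ for uniformly small $v$.

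Elliptic regularity gives $\|\Lambda^{-1}u\|_{r+2}\le C\|u\|_r$ and $\|\Lambda^{-1}u\|_{C^{1,1/2}}\le C\|u\|_\infty$. We also use the logarithmic estimate of Beale–Kato–Majda type,
$$\|\Lambda^{-1}u\|_{C^2}\le C\big(\|u\|_\infty\log(2/h)+h\|u\|_{C^1}\big),\qquad 0<h\le1.\tag{8}$$
To obtain it, integrate the Hessian of the Green function, which is $O(|\theta-\theta'|^{1-d})$, against $u(\theta')-u(\theta)$ and split at distance $h$. The subtraction is allowed because $\Lambda^{-1}1=1/2$.

**Lemma 3.** *Let $T:\mathbb S\to\mathbb S$ and $S=T-\mathrm{id}$, with $\|S\|_{s+1}$ small. Then $T$ is a diffeomorphism with Jacobian $1+O(\|S\|_{C^1})$. For $v=u\circ T$, put $\mathcal D_r=\sum_{|I|\le r}\|(\Omega^Iu)\circ T-\Omega^Iv\|_{L^2}$. Then:*

*(a) $\mathcal D_s\le C(\|S\|_{C^1}\|v\|_s+\|S\|_{s+1}\|v\|_\infty)$.*

*(b) For $r=s-1,s,s+1$, we have $\mathcal D_r\le C\|S\|_r\|v\|_r$, and hence $\big|\|u\|_r-\|v\|_r\big|\le C\|S\|_r\|v\|_r$.*

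*(c) For $r=s-1,s$, we have $\|v-u\|_r\le C\|S\|_s\|u\|_{r+1}$.*

*Proof.* The first assertion follows from $C^1$ closeness to the identity. By density, we may assume that all maps are smooth. The frame property gives
$$\Omega_iv=\sum_j(\delta_{ij}+b_{ij})(\Omega_ju)\circ T,\qquad b_{ij}=(DT\,\Omega_i-\Omega_i\circ T)\cdot(\Omega_j\circ T).$$
The matrix $\tilde b=(I+b)^{-1}-I$ satisfies $\|\tilde b\|_\infty\le C\|S\|_{C^1}$ and $\|\tilde b\|_{r-1}\le C\|S\|_r$.

By iteration, $(\Omega^Iu)\circ T-\Omega^Iv$ is a sum of products of total derivative order $|I|$. Each contains one differentiated copy of $v$ and at least one factor from $\tilde b$. Applying (7) to $v,\tilde b$ gives (a). Applying it to $\Omega v,\tilde b$ gives (b).

For (c), integrate the derivative of $u\circ T_h$ along $T_h=(\mathrm{id}+hS)/|\mathrm{id}+hS|$, $0\le h\le1$. Then use (b) and the algebra property. $\square$

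### A.2. One Step

Consider a population of positive neurons with weighted density $\rho$, in which $a/|w|=\beta(\theta)$. Primes denote the next iterate. By (2), directions move by
$$T=\zeta/|\zeta|,\qquad \zeta=(1-\eta\beta\phi)\theta-\eta\beta\nabla\phi .$$
If $j_T$ is the Jacobian of $T$ with respect to $\pi$, then
$$\rho'\circ T=\rho\,(1-\eta\phi/\beta)\,|\zeta|/j_T,\qquad \beta'\circ T=\beta\,(1-\eta\phi/\beta)/|\zeta| .$$
These formulas preserve evenness.

Let $X=\eta(\beta\phi,\beta\nabla\phi,\phi/\beta)$ be small in $H^{s+1}$. To first order, $S=-\eta\beta\nabla\phi$, $|\zeta|=1-\eta\beta\phi$ and $j_T=1-\eta\operatorname{div}_\pi(\beta\nabla\phi)$. Since $\Lambda\phi=e$, we obtain
$$\begin{aligned}\rho'\circ T&=\rho-\eta\rho\big[\beta e+(\beta^{-1}-\beta)\phi-\nabla\beta\cdot\nabla\phi\big]+\rho Q_1,\\ \beta'\circ T&=\beta+\eta(\beta^2-1)\phi+\beta Q_2 .\end{aligned}\tag{9}$$
Here $Q_1$ is a smooth function of $(\theta,X,\nabla X)$, and $Q_2$ is a smooth function of $(\theta,X)$. Both vanish to second order in the arguments other than $\theta$. The Moser inequalities give
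$$\|Q_1\|_s+\|Q_2\|_{s+1}\le C\|X\|_{C^1}\|X\|_{s+1}.\tag{10}$$
Also, the norm of $S$ is at most $C$ times that of $X$ in $C^0$, $C^1$ and $H^r$ for $r\le s+1$.

### A.3. Positive Initialization

Initially $\rho_0=\beta_0=1$. Write $N_k=\|e_k\|_s$, and suppose that for $k\le k_0$,
$$N_k\le Re^{-\mu t_k},\qquad \|\beta_k-1\|_{s+1}\le\sqrt\eta.\tag{11}$$
We extend (11) to $k_0+1$. Constants $C$ below are independent of $R$, constants $C_R$ may depend on it, and neither depends on $k_0$ or $\eta$. We choose $R$ first and then $\eta_0$.

By (9), (10) and Lemma 3(b),
$$\|\beta_{k+1}-1\|_{s+1}\le(1+C_R\eta e^{-\mu t_k})\|\beta_k-1\|_{s+1}+C_R\eta^2e^{-\mu t_k}.$$
Thus $\|\beta_{k+1}-1\|_{s+1}\le C_R\eta\le\sqrt\eta$ for small $\eta$. The same formulas give
$$\rho'\circ T=\rho-\eta\rho e+\eta E,\qquad \|E\|_s\le C_R\sqrt\eta\,e^{-\mu t_k}\le\eta^{1/4}e^{-\mu t_k}.\tag{12}$$

**Step 1: density bounds.** Fix $\mu_1\in(\mu,\gamma)$ and put
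$$\kappa=\tfrac12\min(1,\mu_1)(\gamma-\mu_1),\qquad m_k=\min(\mu_1,1+\kappa t_k).$$
For small $\eta$, the map $r\mapsto r+\eta r(g-r)$ is increasing on $[0,\Gamma+1]$. It raises $m_k$ by at least $2\eta\kappa$ and lowers $\Gamma+1$ by at least $\eta$. Induction in (12) yields
$$m_k\le\rho_k\le\Gamma+1 .$$

Put $\kappa_1=\frac12\min(1,\mu_1-\mu)$. We will use the following implication for nonnegative sequences, where $0<\nu\le\mu$, $\sum_k\eta\alpha_k\le C$ and $b_0\le C$:
$$b_{k+1}\le(1+\eta\alpha_k)\big[(1-\eta m_k+\eta\kappa_1)b_k+C\eta e^{-\nu t_k}\big]\quad\Longrightarrow\quad b_k\le Ce^{-\nu t_k}.\tag{13}$$
It follows by iteration, because $\sum_{i=j}^{k-1}\eta(m_i-\kappa_1)\ge(\mu+\kappa_1)(t_k-t_j)-C$.

**Step 2: energy decay.** Let
$$\tilde\rho=\rho-\eta\rho e+\eta\nabla\rho\cdot\nabla\phi=\rho-\eta\big(2\rho\phi-\operatorname{div}_\pi(\rho\nabla\phi)\big).$$
Since $\|\rho\|_{C^2}\le C_R$, a Taylor expansion of $\tilde\rho\circ T$ and (12) give
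$$\|\rho'-\tilde\rho\|_\infty\le C_R\eta^{3/2}e^{-\mu t_k}\le\eta e^{-\mu t_k}.$$
For every $\chi\in H^1$,
$$\int e'\chi\,d\pi=\int(1-\eta\rho)(\nabla\phi\cdot\nabla\chi+2\phi\chi)\,d\pi+\int(\rho'-\tilde\rho)\chi\,d\pi .$$
Write $\|\phi\|_\Lambda^2=\int(|\nabla\phi|^2+2\phi^2)d\pi$. By duality,
$$\|\phi'\|_\Lambda\le(1-\eta m_k)\|\phi\|_\Lambda+\eta e^{-\mu t_k}.$$
Hence $\|\phi_k\|_\Lambda\le Ce^{-\mu t_k}$ by (13).

**Step 3: uniform decay.** Step 1 bounds $\|e_k\|_\infty$, and therefore $\|\phi_k\|_{C^{1,1/2}}$. With $\nu=\mu/d$, interpolation gives
$$\|\phi_k\|_{C^1}\le C\|\phi_k\|_{C^{1,1/2}}^{1-1/d}\|\phi_k\|_\Lambda^{1/d}\le Ce^{-\nu t_k}.$$
By (12),
$$e'\circ T=(1-\eta\rho)e+(g-g\circ T)+\eta E.\tag{14}$$
Since $\|g-g\circ T\|_\infty\le C\eta\|\phi\|_{C^1}$, (13) gives $\|e_k\|_\infty\le Ce^{-\nu t_k}$.

**Step 4: Sobolev decay.** Using $\rho=g+e$, the Leibniz rule and (7) give
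$$\|(1-\eta\rho)e\|_s\le(1-\eta m_k)N_k+C\eta\big(\|e\|_{s-1}+\|e\|_\infty N_k\big).$$
Lemma 3(c) gives $\|g-g\circ T\|_s\le C\eta\|e\|_{s-1}$. By interpolation, the total coefficient $C\|e\|_{s-1}$ is at most $\kappa_1N_k+C'\|\phi\|_\Lambda$.

Apply Lemma 3(a) to (14), with $\|S\|_{C^1}\le C\eta\|\phi\|_{C^2}$ and $\|S\|_{s+1}\le C\eta N_k$. Steps 2 and 3 yield
$$N_{k+1}\le(1+\eta\alpha_k)\big[(1-\eta m_k+\eta\kappa_1)N_k+C\eta e^{-\mu t_k}\big],\qquad \alpha_k=C\big(\|\phi_k\|_{C^2}+e^{-\nu t_k}\big).\tag{15}$$
Taking $h=e^{-\nu t_k}/(1+N_k)$ in (8) gives
$$\alpha_k\le C(1+t_k)e^{-\nu t_k}\log(3+N_k).$$
Since $\kappa_1\le m_k$, it follows that
$$\log(3+N_{k+1})\le\big(1+C\eta(1+t_k)e^{-\nu t_k}\big)\log(3+N_k).$$
Thus $N_k\le C$, and then $\sum_k\eta\alpha_k\le C$. Applying (13) to (15) gives $N_k\le R_0e^{-\mu t_k}$ for $k\le k_0+1$, with $R_0$ independent of $R$. Choosing $R=\max(R_0,N_0)$ closes the induction.

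### A.4. Random Signs

For each sign $\iota=\pm1$, let $\rho^\iota$ be the density weighted by $|a||w|$, and let $\beta^\iota=|a|/|w|$. Initially these are $1/2$ and $1$. Formula (9) applies to each sign, with $(\phi,e)$ replaced by $\iota(\phi,e)$.

Set $u^\iota=\rho^\iota-(1+\iota g)/2$, so that $e=u^+-u^-$. Take $\eta\le1$, and suppose for $k\le k_0$ that
$$\|u_k^\iota\|_s,\ \|\beta_k^\iota-1\|_s\le\sqrt{\epsilon_0},\qquad \|\beta_k^\iota-1\|_{s+1}\le e^{t_k/4},\qquad \|e_k\|_{s-1}\le\|g\|_{s-1}e^{-t_k/2}.\tag{16}$$
We omit superscripts when treating one sign. Put $b_k=\epsilon_0e^{-t_k/4}$ and $h=\rho\beta$. By (7) and (16),
$$\|\beta\|_{s+1}\|\phi\|_{s+1}\le Cb_k,\qquad \|h-\tfrac12\|_s\le C\sqrt{\epsilon_0},$$
$$\|X\|_s\le C\eta\|e\|_{s-1},\qquad \|X\|_{s+1}\le C\eta\sqrt{\epsilon_0}.$$
Consequently (9), (10) and Lemma 3(c) give
$$\begin{gathered}\|\beta'\circ T-\beta\|_{s+1}\le C\eta b_k,\qquad \|u'\circ T-u+\iota\eta he\|_s\le C\eta b_k,\\ \|u'\circ T-u+\iota\eta e/2\|_{s-1}\le C\eta\sqrt{\epsilon_0}\,\|e\|_{s-1}.\end{gathered}\tag{17}$$
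Iterating the first bound with Lemma 3(b), we obtain
$$\|\beta_{k+1}-1\|_s\le C\epsilon_0,\qquad \|\beta_{k+1}-1\|_{s+1}\le C\epsilon_0e^{C\sqrt{\epsilon_0}\,t_{k+1}} .$$

For $|I|\le s$, (7) gives $\|[\Omega^I,h]e\|_{L^2}\le C\|h\|_s\|e\|_{s-1}$. The second bound in (17) and Lemma 3(b) therefore imply
$$(\Omega^Iu')\circ T=\Omega^Iu-\iota\eta h\,\Omega^Ie+O_{L^2}(\eta b_k).$$
Define the weighted energy $\mathcal E=\sum_\iota\sum_{|I|\le s}\int|\Omega^Iu^\iota|^2/h^\iota\,d\tau$. The first two terms on the right have combined weighted energy
$$\mathcal E-2\eta\|e\|_s^2+\eta^2\sum_{|I|\le s}\int(h^++h^-)|\Omega^Ie|^2d\tau\le\mathcal E .$$
Both $(h'\circ T)/h$ and the Jacobian of $T$ are $1+O(\eta b_k)$. Hence
$$\sqrt{\mathcal E'}\le(1+C\eta b_k)\big(\sqrt{\mathcal E}+C\eta b_k\big),$$
which gives $\|u_{k+1}\|_s\le C\epsilon_0$.

Finally, Lemma 3(c) lets us replace $u'\circ T$ by $u'$ in the third bound of (17). Subtracting the two signs gives
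$$\|e'\|_{s-1}\le(1-\eta+C\eta\sqrt{\epsilon_0})\|e\|_{s-1}.$$
For small $\epsilon_0$, all of (16) follows at $k_0+1$.

In both cases (P) and (S), a step multiplies $|\bar a_k|$ and $|\bar w_k|$ by $1+O(\eta e^{-\mu t_k})$. They therefore stay bounded above and below. The weighted densities are bounded, so the density of $\Theta_k$ is bounded too. This proves Lemma 2. $\square$

### A.5. Finite Width and Sample Size

Evolve each initial neuron by the reference iteration, and call the result $\bar W_k$. Its neurons are i.i.d. and independent of the data. Put
$$\Delta_k=W_k-\bar W_k,\qquad \bar J_k=J(\bar W_k),\qquad J_0=J(W_0),\qquad G_0=G(W_0).$$
We use the following standard bound [18, Sections 2.6 and 2.14]. For a fixed bounded function $h$ and $m$ i.i.d. observations, the expected supremum of the empirical deviation of $h1_A$, over half-spaces or slabs $A$ in $\mathbb R^d$, is at most $C\|h\|_\infty m^{-1/2}$.

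**Step 1: a good event.** Let $\mathsf K_k$ be the expectation of $G(\bar W_k)$ given the inputs. Then
$$\langle v,\mathsf K_kv\rangle=\mathbb E\big[(\bar a_k^2+|\bar w_k|^2)\chi_v(\Theta_k)^2+\bar a_k^2|\nabla\chi_v(\Theta_k)|^2\big].$$
Lemma 2 implies $\mathsf K_k\preceq C\mathsf K_0$. Independence gives $\mathbb E\|G(\bar W_k)-\mathsf K_k\|_{\rm HS}^2\le C/n$.

By Markov's inequality and a union bound, the following hold for all $k\le K$, except with probability $CK\sqrt\lambda\le\delta/2$:

1. $\|G(\bar W_k)-\mathsf K_k\|\le\lambda$.
2. $\|f(\cdot;\bar W_k)-\mathbb E\psi(\bar z_k,\cdot)\|_\infty\le\lambda$.
3. For every $v\in\mathbb S$ and $r\ge\lambda$, the slab $\{\theta:|v\cdot\theta|\le r\}$ contains at most a fraction $Cr$ of the inputs and of the reference directions $\Theta_{k,j}$.

The first property implies $G(\bar W_k)\preceq C(G_0+\lambda I)$. After decreasing $\eta_0$, we get
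$$\|B^{1/2}\bar J_k\|\le C,\qquad \|I-\eta\bar J_k^*B\bar J_k\|\le1.\tag{18}$$

**Step 2: changes of activation.** Put $\omega=\lambda^{3/5}$. We claim that, on this event,
$$\|\Delta\|\le\lambda^{9/10}=\omega^{3/2}\quad\Longrightarrow\quad\|J(\bar W_k+\Delta)-\bar J_k\|\le C\omega .$$
The $(i,j)$ entry of the kernel of this difference has norm at most
$$C|\Delta_j|+C\,1\{|\Theta_{k,j}\cdot x_i|\le C|\Delta_j|\}.$$
The first term has Hilbert–Schmidt norm at most $C\|\Delta\|$.

For the second term, split the neurons by displacement. Those with $|\Delta_j|\le\omega$ give row and column averages at most $C\omega$, by property 3. Schur's test bounds their operator norm by $C\omega$. The others give squared Hilbert–Schmidt norm at most
$$\frac Cn\sum_{|\Delta_j|>\omega}|\Delta_j|\le\frac{C\|\Delta\|^2}{\omega}\le C\omega^2 .$$
This proves the claim.

Suppose now that $\|\Delta_k\|\le\lambda^{9/10}$. Write
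$$J=J(W_k),\qquad D=J-\bar J_k,\qquad \mathcal R=F(W_k)-F(\bar W_k)-\bar J_k\Delta_k .$$
Integrating the claim along the segment from $\bar W_k$ to $W_k$ gives $\|\mathcal R\|\le C\omega\|\Delta_k\|$. Since $\|B^{1/2}\|\le\lambda^{-1/2}$,
$$\|B^{1/2}D\|\le C\lambda^{1/10},\qquad \|B^{1/2}J\|\le C,\qquad \|B^{1/2}\mathcal R\|\le C\lambda^{1/10}\|\Delta_k\| .$$

**Step 3: sampling and damping errors.** Bold letters denote values at the training inputs, and $V_k(W)$ denotes $V_k$ applied to each neuron. Lemma 2 and the mapping property of $\mathcal N$ give
$$\|\phi_k\|_{C^2}+\|c_k\|_\infty+\|\mathcal N^{-1}c_k\|_{L^2}\le Ce^{-\mu t_k}.$$
Apply the half-space bound to $c_k(x)x$ and to $\varepsilon x$. It provides random variables $Z_k,Z$ such that, simultaneously for all $W$,
$$\|J(W)^*\mathbf c_k-V_k(W)\|\le Z_k\|W\|,\qquad \|J(W)^*\varepsilon\|\le Z\|W\|,$$
with $\mathbb EZ_k\le CM^{-1/2}$ and $\mathbb EZ\le C\varsigma M^{-1/2}$.

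Let $\xi_k=F(\bar W_k)-\mathbf f^*-G_0\mathbf c_k$. Replacing $G_0\mathbf c_k$ by $J_0V_k(W_0)$ changes it by at most $CZ_k$. After this replacement, (3) shows that each coordinate is, given the inputs, an average of $n$ bounded, independent, centered variables. Thus
$$\mathbb E\|\xi_k\|\le C(n^{-1/2}+M^{-1/2}).$$

Next, let $U_k$ have $j$th block $((\mathcal N^{-1}c_k)(w_{0,j}),0)$, where $w_{0,j}$ is the initial hidden weight. The conditional mean of $J_0U_k$ is $\mathbf c_k$. Using $\|B^{1/2}J_0\|\le1$, we get
$$\mathbb E\|B^{1/2}\mathbf c_k\|\le\mathbb E\|U_k\|+\lambda^{-1/2}\mathbb E\|\mathbf c_k-J_0U_k\|\le Ce^{-\mu t_k}\big(1+(\lambda n)^{-1/2}\big).$$
Finally, the identity $B=\lambda^{-1}(I-BJ_0J_0^*)$ and Step 2 give $\|J^*B\varepsilon\|\le CZ/\lambda$.

Collect these errors in
$$\Xi_k=Z_k+\lambda^{-1/2}\|\xi_k\|+\lambda\|B^{1/2}\mathbf c_k\|+Z/\lambda .$$
The assumptions on $n,M$ imply $\mathbb E\Xi_k\le C\lambda(e^{-\mu t_k}+L^{-1})$. With probability at least $1-\delta/2$, we therefore have $\sum_{k<K}\eta\,\Xi_k\le C\lambda/\delta$.

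**Step 4: stability.** Subtracting the two updates gives the exact identity
$$\begin{aligned}\Delta_{k+1}={}&(I-\eta\bar J_k^*B\bar J_k)\Delta_k-\eta D^*B\bar J_k\Delta_k-\eta J^*B(\mathcal R+\xi_k-\lambda\mathbf c_k-\varepsilon)\\&-\eta\big(J^*\mathbf c_k-V_k(W_k)\big)-\eta\big(V_k(W_k)-V_k(\bar W_k)\big).\end{aligned}$$
For every $z$, we have $|V_k(z)-V_k(\bar z_k)|\le C\|\phi_k\|_{C^2}|z-\bar z_k|$. When $|z-\bar z_k|\le|\bar w_k|/2$, this follows by differentiating (2). Otherwise it follows from the linear growth of $V_k$.

Combining this with (18) and Steps 2 and 3 yields
$$\|\Delta_{k+1}\|\le\big(1+C\eta(e^{-\mu t_k}+\lambda^{1/10})\big)\|\Delta_k\|+C\eta\,\Xi_k.\tag{19}$$
The product of the growth factors up to $K$ is bounded. Since $\Delta_0=0$, induction gives $\|\Delta_k\|\le C\lambda/\delta$. For small $\lambda$ this is below $\lambda^{9/10}$, as Step 2 requires.

Now $\|f(\cdot;W_k)-f(\cdot;\bar W_k)\|_\infty\le C\|\Delta_k\|$. Property 2 and Lemma 2 give (4).

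In case (P), the formula for $\mathsf K_k$ and Lemma 2 give $\|\mathsf K_k-\mathsf K[g]\|\le C(e^{-\mu t_k}+\eta)$. Step 2 gives $\|G(W_k)-G(\bar W_k)\|\le C\omega$. Together with property 1, these prove (5). $\square$

## Appendix B: Proof of Theorem 2

We use the standard spectral-bias construction and control its nonlinear remainder. Let $Y$ be a spherical harmonic of even degree $\ell$, with $\|Y\|_{L^2}=1$. Put
$$g=1+4\epsilon Y/\hat\sigma_\ell,\qquad\text{so that}\qquad f^*=\mathcal N[1]+4\epsilon Y .$$
The standard bound $\|Y\|_{C^r}\le C\ell^{r+(d-2)/2}$ gives $\|g-1\|_{C^{d+2}}\le C\epsilon\ell^{2d+2}$. Choose $\ell\asymp\epsilon^{-1/(2d+2)}$ so that this is at most $1/2$.

With probability tending to one as $\epsilon\to0$, we have
$$\|f(\cdot;W_0)-\mathcal N[1]\|_\infty\le\epsilon/2,\qquad \|\mathbf Y\|\le9/8 .$$
The first inequality follows from the half-space bound. The second follows from $\operatorname{Var}\|\mathbf Y\|^2\le C\ell^{d-2}/M$. Together they bound the initial residual by $5\epsilon$.

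Consider $\Phi(W)=\int Y(x)f(x;W)\,d\tau(x)$. The $j$th block of its gradient at $W_0$ is $\hat\sigma_\ell(Y,Y\theta+\nabla Y)$, evaluated at $\theta=w_{0,j}$. Its mean square is
$$\hat\sigma_\ell^2\big(2+\ell(\ell+d-2)\big)\le C\ell^{-d}.$$
Thus $\|\nabla\Phi(W_0)\|\le C\ell^{-d/2}$ with probability at least $0.95$.

For a displacement $\Delta_j$, the first-order remainder of $\psi$ at an initial neuron is at most
$$C|\Delta_j|^2+C|\Delta_j|\,1\{|w_{0,j}\cdot x|\le|\Delta_j|\}.$$
Its $L^2(\tau)$ norm is at most $C(|\Delta_j|^2+|\Delta_j|^{3/2})$. If $W_0+\Delta$ has test error at most $\epsilon$, then
$$2\epsilon\le\Phi(W_0+\Delta)-\Phi(W_0)\le C\big(\ell^{-d/2}\|\Delta\|+\|\Delta\|^{3/2}+\|\Delta\|^2\big).$$
Since $\ell^{d/2}\le C\epsilon^{-1/4}$, this forces $\|\Delta\|\ge c\,\epsilon\ell^{d/2}$.

On the other hand, Cauchy–Schwarz in (6) gives $\|W_{k+1}-W_k\|\le A^2\epsilon\|W_k\|$. Hence
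$$\|W_k-W_0\|\le\sqrt2\,\big(e^{kA^2\epsilon}-1\big).$$
Since $\epsilon\ell^{d/2}\to0$, the two bounds imply $k\ge cA^{-2}\ell^{d/2}\ge c_dA^{-2}\epsilon^{-d/(4d+4)}$. $\square$
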